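# Learning Covariate Representations from Experiments That Log Different Covariates: Lower Bounds and Nearly Matching Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, He and Zheng (2023) learn a low-dimensional covariate representation from past experiments and use it to design and analyze a new one. For experiments that log different covariates, they propose padding the missing entries. We show that in this setting every method must pay for the ambient dimension. Suppose each of $K$ past experiments, and the new one, logs a uniformly random half of $d$ binary covariates, with $d$ large and $K\le e^{d/100}$. With a known one-dimensional outcome model and unlimited samples per past experiment, the minimax error of a representation used through linear heads is of exact order $\min\{1,d/K\}$. This holds for every representation dimension up to $2^{d/10}$. The cause is unknown dependence among the covariates. For finite-valued covariates, i.i.d. experiments, an unknown bounded representation of fixed dimension and unknown bounded linear heads, we construct an exponential-time learner. Its large-sample error is at most $(1+D)/K$ up to logarithms, where $D$ is the Kullback–Leibler divergence of the covariate law from a known reference law. A second lower bound shows that order $\min\{1,D/K\}$ is necessary for every $D\ge1$ when there are enough covariates.

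**Keywords:** causal inference, covariate representation, missing covariates, minimax lower bound

## 1. Introduction

Past experiments on a platform can reveal which functions of the covariates predict outcomes. Wu, He and Zheng (2023), hereafter WHZ, use this idea in rerandomization and in the estimation of conditional and average treatment effects (CATE and ATE). Their guarantees build on Tripuraneni et al. (2020). The number $d$ of covariates enters only through the complexity of the representation class, and that cost is spread over all past *units*. A few large and diverse experiments are therefore enough.

Those guarantees assume that all experiments log the same covariates. In their supplement, WHZ extend the method to experiments with different covariates by filling the gaps with zeros or averages. They support the extension with a simulation and state no theorem for it. We ask how far their guarantees can be extended to this setting, by padding or by any other method. There are two difficulties.

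**Challenge from the covariate law:** Let $\mathbf h^*(X)$ be the shared representation. An experiment that logs the set $S$ needs $\mathbb E[\mathbf h^*(X)\mid X_S]$. This depends on the joint law of the covariates, which no experiment observes. Typically no past experiment has logged the set $S$, and enlarging the past experiments does not change that.

**Challenge from the unknown heads:** Each past experiment shows an unknown combination of the coordinates of $\mathbf h^*$, conditioned on its own covariates. These pieces must be aligned before they can be combined, and the alignment need not be identifiable.

Our problem is related to multi-task representation learning. Sharp rates are known for linear representations with complete covariates (Niu et al. 2024, Cai et al. 2026). Zhang et al. (2024) allow covariate laws to differ across tasks under a coverage condition. The learning-to-learn bounds of Baxter (2000) and Maurer et al. (2016) can be applied to padded data, but they charge the complexity of the whole representation class against the number of tasks. The closest work on missing covariates is Cheng et al. (2023) and Xu and Qu (2025). The former proves local asymptotic minimax bounds for a common linear model observed through different feature subsets. The latter develops a representation method for blockwise missing data. To our knowledge, no earlier result determines how many experiments are needed to transfer a representation to a new set of logged covariates.

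**Our results:** (1) With $b$ bits per covariate and uniformly random logging sets of a fixed size between $d/4$ and $3d/4$, the minimax error in a model with known $\mathbf h^*$ and unlimited past samples is of order $\min\{1,bd/K\}$. This requires large $d$, $K\le e^{d/100}$, and representation dimension at most $2^{bd/10}$ (Theorem 1). The lower bound carries over to all three uses of the representation in WHZ (Corollary 1). (2) Under independent logging and with enough covariates, covariates of total correlation at most $D$, where $D\ge1$, can force error of order $\min\{1,D/K\}$ (Theorem 2). (3) For an unknown nonlinear representation of fixed dimension and unknown linear heads, these rates are attained up to logarithms, under any i.i.d. logging scheme and without task diversity (Theorem 3). The complexity of the model is still divided by the number of past units. The dependence among the covariates is divided only by the number of past experiments.

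## 2. Problem Setup

**Example: (A/B tests with team-specific logs)** A platform has $d$ user attributes. Each team stores only those it expects to need. A new team chooses its own attributes and asks for a few functions of them to balance before its test starts.

Covariates $X=(X_1,\dots,X_d)$ have law $P_X$ on a finite product set $\mathcal X$. Experiments $1,\dots,K$ are past and experiment $0$ is new. Experiment $k$ has a *mask* $S_k\subset[d]$ and *heads* $\theta_{k,0},\theta_{k,1}\in\mathbb R^r$. Given the masks and heads, units are independent with $X\sim P_X$, and treatment is randomized.

**Assumption 1 (Shared representation with linear heads).** Outcomes lie in $[-1,1]$. There is a map $\mathbf h^*:\mathcal X\to\mathbb R^r$ such that
$$\mathbb E[Y^{(k)}(l)\mid X]=\theta_{k,l}^\top\mathbf h^*(X),\qquad \|\theta_{k,l}\|_2\le1,\quad\|\mathbf h^*(x)\|_2\le1 .$$

**Assumption 2 (I.i.d. experiments).** The triples $(S_k,\theta_{k,0},\theta_{k,1})$, $k=0,\dots,K$, are i.i.d. The mask and heads within a triple may be dependent.

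For each $k\ge1$ and each arm $l$ we observe $S_k$ and $n$ samples of $(X_{S_k},Y^{(k)}(l))$. We write $n=\infty$ when the law of this pair is given exactly. A lower bound for $n=\infty$ holds for every finite $n$.

A *learner* is a possibly randomized rule that receives the past data, the mask $S_0$ and the law of $X_{S_0}$. It returns a map $\hat{\mathbf h}:\mathcal X_{S_0}\to\mathbb R^s$. As in WHZ, the dimension $s$ may exceed $r$, and no new outcomes are used. Put
$$v_{k,l}=\mathbb E[Y^{(k)}(l)\mid X_{S_k}]=\theta_{k,l}^\top\,\mathbb E[\mathbf h^*(X)\mid X_{S_k}],$$
and define
$$\mathrm{Err}=\mathbb E\sum_{l=0,1}\ \min_{\alpha\in\mathbb R,\ \beta\in\mathbb R^s}\big\|v_{0,l}-\alpha-\beta^\top\hat{\mathbf h}\big\|^2_{L^2(P_X)} .$$
The *ideal representation* $\mathbb E[\mathbf h^*(X)\mid X_{S_0}]$ has dimension $r$ and zero error. Thus $\mathrm{Err}$ does not charge for information that the new experiment fails to log.

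Our lower bounds use the following special case.

**Benchmark model.** Each covariate is a string of $b$ bits, and $r=1$. The representation is $h^*(x)=(-1)^{\text{first bit of }x_1}$. In every experiment $Y(1)=h^*(X)$ and $Y(0)=0$. The learner knows all of this and the law of the masks. Only $P_X$ is unknown.

With complete records and nonconstant $h^*(X)$, this model satisfies all six assumptions of WHZ. Its representation class is a singleton, so the class has zero Gaussian complexity and task diversity holds trivially.

## 3. Our Algorithm

This section describes the learner for the general model. It takes a *reference law* $Q_0$ on $\mathcal X$, such as the uniform law or the product of known marginals. The two arms are processed separately and their outputs are concatenated, so we drop $l$. Replace each outcome $Y$ by a random sign with conditional mean $Y$. The law of a record in experiment $k$ is then
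$$p_k(x_{S_k},y)=P_X(x_{S_k})\,\frac{1+y\,v_k(x_{S_k})}{2},\qquad y=\pm1 .$$

Let $\tilde p_k$ be an estimate of $p_k$ computed from experiments $1,\dots,k$. For $n=\infty$ take $\tilde p_k=p_k$. The estimate for finite $n$ is given in Step 4 of the proof of Theorem 3. Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2\in[0,2]$.

Let $\mathcal Z$ be a $1/K$-net of the unit ball of $\mathbb R^r$, contained in the ball, with $|\mathcal Z|\le(3K)^r$. A *state* is a law $Q$ of a pair $(X,Z)$ on $\mathcal X\times\mathcal Z$, where $Z$ stands for $\mathbf h^*(X)$. For a mask $S$ and head $\theta$, the state predicts the record law
$$Q^{S,\theta}(x_S,y)=\sum_{z}Q(x_S,z)\,\frac{1+y\,\theta^\top z}{2}.$$
To *update $Q$ on experiment $k$ with head $\theta$*, put $q=Q^{S_k,\theta}$ and
$$\varphi=\frac{\tilde p_k-q}{\tilde p_k+q},\qquad \psi(x,z)=\sum_{y=\pm1}\varphi(x_{S_k},y)\frac{1+y\,\theta^\top z}{2},\qquad Q'\propto Q\,e^{\psi/2}, \tag{1}$$
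with $0/0=0$.

Since the heads are unknown, we consider all ways of guessing them. A *script* is a sequence $\sigma\in(\mathcal Z\cup\{\text{skip}\})^K$. It starts from $Q_1^\sigma=Q_0\otimes\mathrm{Unif}(\mathcal Z)$. It obtains $Q^\sigma_{k+1}$ by updating $Q^\sigma_k$ on experiment $k$ with head $\sigma_k$, and leaves the state unchanged if $\sigma_k=\text{skip}$. Its *misfit* on experiment $k$ is
$$\Lambda_k(\sigma)=\min_{\theta\in\mathcal Z}H^2\big(\tilde p_k,(Q_k^\sigma)^{S_k,\theta}\big).$$
Under the prior $\pi$ on scripts, entries are independent. Each equals "skip" with probability $1-1/K$ and is otherwise uniform on $\mathcal Z$.

**Algorithm 1 (Representation from partial logs).**

1. Set $J=\lceil\log_2K\rceil$ and $\varepsilon_j=2^{1-j}$ for $j=1,\dots,J$. Draw $t$ uniformly from $\{1,\dots,K\}$.
2. For each $j$, draw a script $\sigma^{(j)}$ from
$$w_{t,j}(\sigma)\propto\pi(\sigma)\,2^{-\#\{k<t:\ \Lambda_k(\sigma)>\varepsilon_j\}}.$$
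3. Output the concatenation, over $j=1,\dots,J$, of $\mathbb E[Z\mid X_{S_0}=x_{S_0}]$ computed under $Q_t^{\sigma^{(j)}}$.

The multiplicative update follows the idea used for query release by Hardt and Rothblum (2010). Indexing experts by their update times and guesses follows Ben-David et al. (2009), and the weights are those of Littlestone and Warmuth (1994). With one accuracy level, our analysis would give only a $K^{-1/2}$ rate. Keeping one block of features per level gives the rate $K^{-1}$.

## 4. Theoretical Results

All proofs are in the supplementary material. Logarithms are natural unless marked otherwise.

### 4.1 Lower bounds

**Theorem 1.** There is a universal $d_0$ such that the following holds for all $d\ge d_0$ and $b\ge1$. Consider the benchmark model with $n=\infty$. Let the masks be uniform among subsets of size $m$, where $d/4\le m\le3d/4$. If $1\le K\le e^{d/100}$ and $1\le s\le2^{bd/10}$, then
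$$\frac1{4000}\min\Big\{1,\frac{bd}K\Big\}\ \le\ \inf_{\text{learners}}\ \sup_{P_X}\ \mathrm{Err}\ \le\ \min\Big\{1,\frac{2bd}K\Big\}.$$

For binary covariates, a small error therefore requires order $d$ past experiments, although order $\log d$ experiments already log every pair of covariates together. If the precision $b$ is unrestricted, the worst-case error stays above a constant until $K$ is exponential in $d$. Increasing $s$ within the stated range does not help.

The next result shows that the relevant quantity is dependence. The *total correlation* of $P_X$ is its Kullback–Leibler divergence from the product of its marginals.

**Theorem 2.** Consider the benchmark model with $n=\infty$, where each covariate is logged independently with probability $\gamma\in(0,1)$. For $D\ge1$, let $M=\min\{K,\lfloor D/\log2\rfloor\}$, and let $\ell$ be the least integer with $\gamma^\ell\le1/(4K)$. Suppose $d\ge1+M\ell$ and $s+1\le(2^b-1)^\ell/2$. Then for every learner there is a $P_X$ with uniform marginals and total correlation at most $D$ such that
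$$\mathrm{Err}\ge\frac{\gamma(1-\gamma)}{32}\min\Big\{1,\frac DK\Big\}.$$

Both constructions distribute the outcome among the covariates as a secret, using the link between linear codes and secret sharing (Massey 1993). In Theorem 1 the code is random and sits just below the size at which a mask begins to reveal its parity checks. A check that becomes visible in the new experiment is then usually outside the span of all checks seen before.

### 4.2 Consequences for causal inference

Under rerandomization using the Mahalanobis distance (ReM), the asymptotic variance relative to complete randomization is $1-(1-\kappa)R^2$. Here $R^2$ is the squared multiple correlation between the estimator and the imbalance of the balanced features. The factor $\kappa\in(0,1)$ depends only on the number of linearly independent features and the acceptance probability (Li et al. 2018).

**Corollary 1.** Assume the conditions of Theorem 1 or Theorem 2, and let $\delta$ be the corresponding lower bound. For every learner there is a $P_X$ for which (a) and (b) hold, on average over the masks and the learner's randomness.

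(a) The limiting $R^2$ of ReM on $\hat{\mathbf h}$ is at least $\delta$ below that of the ideal representation.

(b) Let the treatment probability be $\rho$. A cross-fitted doubly robust estimator whose outcome fits converge to affine functions of $\hat{\mathbf h}$ has asymptotic variance at least $V_{\rm optimal}+\delta(1-\rho)/\rho$. Here $V_{\rm optimal}$ is the semiparametric bound of WHZ, computed for the logged covariates $X_{S_0}$.

(c) Suppose $2^{n_0}$ is an allowed value of $s$. Then every estimator of the CATE given $X_{S_0}$, based on the past data and $n_0$ new units, has mean squared error at least $\delta$ for some $P_X$. The estimator need not use a representation.

These statements do not contradict the theorems of WHZ, because padded covariates do not have the same law in every experiment. They show that any extension of those theorems to partial logs needs an additional term that does not vanish as $n\to\infty$.

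### 4.3 Matching upper bounds

In the benchmark model, the classical analysis of iterative proportional fitting (Csiszár 1975) shows that both lower bounds have the exact order, with $\gamma$ fixed in Theorem 2.

**Proposition 1.** In the benchmark model with $n=\infty$ and any i.i.d. masks, there is a learner with $s=1$ and $\mathrm{Err}\le2\,\mathrm{KL}(P_X\|Q_0)/K$ for all $P_X$.

That argument uses knowledge of the representation and the heads. Algorithm 1 needs neither.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $K\ge2$ and $\mathrm{KL}(P_X\|Q_0)\le D$. Suppose $(P_X,\mathbf h^*)$ belongs to a known finite class $\mathcal P$. Algorithm 1 returns a representation of dimension $s=2r\lceil\log_2K\rceil$ with
$$\mathrm{Err}\le C_0\,r\log^2K\left(\frac{D+r\log K}{K}+\frac{\log|\mathcal P|}{nK}+\frac{r\log(3n)}{n}\right),$$
where $C_0$ is universal. For $n=\infty$ the last two terms are absent and no class $\mathcal P$ is needed. The algorithm does not use $D$ or the law of the masks and heads.

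The last two terms correspond to the representation and head terms in Theorem 2 of WHZ. The first term does not involve the size of the model class. With uniform $Q_0$ we have $D\le bd\log2$. So for fixed $r$ and $n=\infty$, Theorem 3 matches the rates of Theorems 1 and 2 within a factor $O(\log^3K)$.

If the covariate law is known, then $D=0$ and the first term is free of $d$, however dependent the covariates are. The padding simulation of WHZ uses independent covariates, whose total correlation is zero, so it could not display the obstruction found here.

## 5. Conclusion

When experiments log different covariates, more units per experiment cannot replace more experiments. In the settings above, the worst-case number of past experiments needed is proportional, up to logarithms, to the amount of unknown dependence among the covariates. Knowledge of the joint covariate law, which involves no outcomes, removes this cost. Algorithm 1 takes exponential time and is analyzed only for linear heads. We do not know whether its logarithmic factors or its dependence on $r$ are necessary.

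# Supplementary Material

## A. Supplementary materials for Sections 4.1 and 4.2

**A short account of covariate laws from linear codes**

Let $N=bd$ and identify $\mathcal X$ with $\mathbb F_2^N$. Write $\chi_c(x)=(-1)^{c\cdot x}$, and let $e$ be the unit vector with $h^*=\chi_e$. For a mask $S$, let $V_S$ be the space of vectors supported on the bits of the covariates in $S$. Put $V_S^+=V_S+\{0,e\}$.

For a subspace $C\subset\mathbb F_2^N$, let $P_C$ be uniform on $\{x:c\cdot x=0\text{ for all }c\in C\}$. Under $P_C$ we have $\mathbb E\chi_c(X)=\mathbf 1\{c\in C\}$. Fourier inversion gives three facts.

* **(F1)** The law of $(X_S,h^*(X))$ is determined by $C\cap V_S^+$. The law of $X_S$ is determined by $C\cap V_S$, and is uniform if $C\cap V_S=\{0\}$.
* **(F2)** If $c\in V_S$ and $e+c\in C$, then $\mathbb E[h^*(X)\mid X_S]=\chi_c(X)$.
* **(F3)** $\mathrm{KL}(P_C\|\mathrm{Unif})=\dim C\cdot\log2$.

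Let $W$ be the span of the constant function and the coordinates of $\hat{\mathbf h}$. Let $\Pi_W$ be the orthogonal projection onto $W$ under the uniform law on $\mathcal X_{S_0}$. The characters form an orthonormal basis under this law, so
$$\sum_{c\in V_{S_0}}\|\Pi_W\chi_c\|^2=\dim W\le s+1. \tag{2}$$
In both lower bounds we condition on the learner's random seed and bound the error averaged over a random $C$.

**Proof of Theorem 1**

The upper bound follows from Proposition 1 with uniform $Q_0$, together with the trivial bound $\mathrm{Err}\le1$. We prove the lower bound. Below, $o(1)$ tends to zero as $d\to\infty$, uniformly in the other parameters.

*Step 1: the random code.* Put $\mu_0=\min\{1/8,\,N/(200K)\}$, and let $\mu$ be the integer power of two in $(\mu_0/2,\mu_0]$. Define the integer $M$ by
$$2^{M+bm-N}=\mu .$$
Then $M\ge d/4-\log_2(400K)\to\infty$, and $2\mu K\le N/100$. Let $G:\mathbb F_2^M\to\mathbb F_2^N$ be a uniformly random linear map, and let $C$ be its range. The images under $G$ of linearly independent vectors are independent and uniform.

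*Step 2: typical masks.* For $k\ge1$, the variable $|S_k\setminus S_0|$ is hypergeometric with mean $m(d-m)/d\ge3d/16$. Hoeffding's (1963) inequality for sampling without replacement gives
$$\mathbb P(|S_k\setminus S_0|<d/16)\le e^{-2(d/8)^2/m}\le e^{-d/24}.$$
Hence, with probability at least $1/4-Ke^{-d/24}\ge1/5$,
$$1\notin S_0\quad\text{and}\quad|S_k\setminus S_0|\ge d/16\ \text{ for all }k\ge1. \tag{3}$$
Fix masks satisfying (3). Abbreviate $V_0=V_{S_0}$ and $V_k^+=V_{S_k}^+$. Then $e\notin V_0$, $|V_0|=2^{bm}$ and $|V_k^+|\le2^{bm+1}$.

*Step 3: a check that is new.* Let $U_k=G^{-1}(V_k^+)$ and $U=U_1+\dots+U_K$. For nonzero $a\in\mathbb F_2^M$, define
$$A_a=\{Ga\in e+V_0\},\qquad E_a=A_a\cap\big\{G^{-1}(V_0)=\{0\},\ a\notin U,\ \dim U\le N/10\big\}.$$
We have $\mathbb P(A_a)=\mu2^{-M}$. The events $E_a$ are disjoint, because $A_a\cap A_{a'}$ implies $G(a+a')\in V_0$. We bound the three ways in which $E_a$ can fail given $A_a$.

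(i) Given $A_a$, we have $Ga\notin V_0$, and $Ga'$ is uniform for every $a'\notin\{0,a\}$. Therefore
$$\mathbb P\big(G^{-1}(V_0)\ne\{0\}\mid A_a\big)\le2^{M+bm-N}=\mu\le1/8.$$

(ii) Suppose $a\in U$. Write $a=a_1+\dots+a_t$ with $a_i\in U_{k_i}$ and $t$ minimal. The indices $k_i$ are distinct, since two terms from the same $U_k$ could be merged. The $a_i$ are linearly independent, since a subset with sum zero could be deleted.

Fix $k_1<\dots<k_t$ and linearly independent $a_1,\dots,a_t$ with sum $a$. There are at most $\binom Kt2^{M(t-1)}$ such choices. The probability that $Ga_i\in V_{k_i}^+$ for all $i$ is at most $(2^{bm+1-N})^t$. Given this event and $Ga_2,\dots,Ga_t$, the vector $Ga_1$ is uniform on $V_{k_1}^+$. The event $A_a$ prescribes all its bits in the covariates $S_{k_1}\setminus S_0$, and by (3) there are at least $N/16$ of these bits. Hence
$$\mathbb P(A_a,\ a\in U)\le2^{-M-N/16}\sum_{t\ge1}\binom Kt(2\mu)^t\le2^{-M-N/16}\cdot2\mu K\,e^{2\mu K}.$$
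Since $K\le e^{N/100}$ and $(\log2)/16>1/50$,
$$\mathbb P(a\in U\mid A_a)\le2e^{N/50}\,2^{-N/16}=o(1).$$

(iii) If $a\notin U$, then $\dim U$ is at most the number of pairs $(k,a')$ with $a'\notin\{0,a\}$ and $Ga'\in V_k^+$. Given $A_a$, this number has mean at most $2\mu K\le N/100$. By Markov's inequality,
$$\mathbb P(a\notin U,\ \dim U>N/10\mid A_a)\le1/10.$$

Together these bounds give, for large $d$,
$$\sum_{a\ne0}\mathbb P(E_a)\ge(1-2^{-M})\Big(1-\frac18-\frac1{10}-o(1)\Big)\mu\ge0.7\mu. \tag{4}$$
On $E_a$, facts (F1) and (F2) show that $X_{S_0}$ is uniform and $v_{0,1}=\chi_{Ga+e}$. The learner's loss is then $1-\|\Pi_W\chi_{Ga+e}\|^2$.

*Step 4: the learner misses the new check.* For a nonzero linear functional $\lambda$ on $\mathbb F_2^M$, let $W_\lambda$ be the space that the learner would output if the code were $G(\ker\lambda)$.

Suppose $E_a$ holds, $\lambda$ vanishes on $U$, and $\lambda(a)=1$. Then
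$$C\cap V_k^+=G(U_k)\subset G(\ker\lambda)\subset C\qquad\text{for all }k\ge1.$$
So the two codes have the same intersection with every $V_k^+$, and both meet $V_0$ only in $0$. By (F1) they generate the same input, and $W=W_\lambda$. The number of such $\lambda$ is $2^{M-\dim U-1}\ge2^{M-1-N/10}$. It follows that
$$\mathbf 1_{E_a}\|\Pi_W\chi_{Ga+e}\|^2\le2^{N/10+1-M}\sum_{\lambda:\,\lambda(a)=1}\mathbf 1_{A_a}\|\Pi_{W_\lambda}\chi_{Ga+e}\|^2 .$$

When $\lambda(a)=1$, the vector $Ga$ is uniform and independent of the restriction of $G$ to $\ker\lambda$. It is therefore independent of $W_\lambda$. By (2), each of the $2^{M-1}$ summands has mean at most $(s+1)2^{-N}$. Summing over $a$ and using $bm\ge N/4$ and $s\le2^{N/10}$,
$$\sum_{a\neq0}\mathbb E\big[\mathbf 1_{E_a}\|\Pi_W\chi_{Ga+e}\|^2\big]\le(s+1)2^{M-N+N/10}=\mu(s+1)2^{N/10-bm}\le2\mu\,2^{-N/20}. \tag{5}$$

By (4) and (5), the expected loss is at least $\mu/2$ for all masks satisfying (3), once $d$ is large. Hence the average of $\mathrm{Err}$ over $C$ is at least
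$$\frac{\mu}{10}\ge\frac{\mu_0}{20}\ge\frac1{4000}\min\Big\{1,\frac NK\Big\}.\qquad\square$$

**Proof of Theorem 2**

Choose disjoint blocks $B_1,\dots,B_M\subset\{2,\dots,d\}$ of size $\ell$. Independently for each $j$, draw $c_j$ uniformly from the $(2^b-1)^\ell$ vectors of $V_{B_j}$ that are nonzero on every covariate of $B_j$. Let $C=\mathrm{span}\{e+c_j:j\le M\}$.

No nonzero element of $C$ is supported on a single covariate, so the marginals of $P_C$ are uniform. By (F3) its total correlation is $M\log2\le D$. Also, for every mask $S$,
$$C\cap V_S^+=\mathrm{span}\{e+c_j:B_j\subset S\}. \tag{6}$$

Let $E_j$ be the event that $1\notin S_0$, that $B_j$ is the only block contained in $S_0$, and that no past mask contains $B_j$. These events are disjoint and depend only on the masks. Put $u=\gamma^\ell$, so that $\gamma/(4K)<u\le1/(4K)$. Then
$$\mathbb P(E_j)=(1-\gamma)\,u\,(1-u)^{M-1+K}\ge(1-\gamma)u(1-2Ku)\ge\frac{\gamma(1-\gamma)}{8K}.$$

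On $E_j$, equation (6) and facts (F1) and (F2) show that $X_{S_0}$ is uniform, $v_{0,1}=\chi_{c_j}$, and the learner's input does not depend on $c_j$. By (2), the loss averaged over $c_j$ is at least $1-(s+1)/(2^b-1)^\ell\ge1/2$. Summing over $j$ gives an average error of at least $\gamma(1-\gamma)M/(16K)$. Finally, $D\ge1$ implies $M\ge\min\{K,D\}/2$. $\square$

**Proof of Corollary 1**

Take a law $P_C$ from the proofs above with $\mathrm{Err}\ge\delta$. Then $e\notin C$, since otherwise $h^*(X)$ is constant and the error is zero. Thus $Y(1)$ has mean zero and variance one. Write $v=v_{0,1}$, and take norms and distances in $L^2(P_C)$.

(a) Since $Y(0)=0$, the limiting $R^2$ is the fraction of the variance of $Y(1)$ explained linearly by the features. This equals $\|v\|^2-\mathrm{dist}^2(v,W)$ for $\hat{\mathbf h}$, and $\|v\|^2$ for the ideal representation.

(b) With limiting fits $g_1,g_0\in W$, the doubly robust influence function has variance
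$$V_{\rm optimal}+\frac{\|(1-\rho)(g_1-v)+\rho g_0\|^2}{\rho(1-\rho)}\ \ge\ V_{\rm optimal}+\frac{1-\rho}\rho\,\mathrm{dist}^2(v,W).$$

(c) Given the logged covariates and the assignments of the new units, the outcome vector has at most $2^{n_0}$ possible values. A learner can simulate those covariates and assignments, and output the CATE estimates for all these outcome vectors. Couple its simulation with the actual new experiment. The actual estimate then lies in the learner's span, so its mean squared error is at least the learner's $\mathrm{Err}$. Apply the theorem with $s=2^{n_0}$. $\square$

## B. Supplementary materials for Section 4.3

**Proof of Proposition 1**

We may assume $\mathrm{KL}(P_X\|Q_0)<\infty$. Start from $Q_1=Q_0$. Let $p_k$ and $q_k$ be the laws of $(X_{S_k},h^*(X))$ under $P_X$ and $Q_k$, and set
$$Q_{k+1}(x)=Q_k(x)\,\frac{p_k(x_{S_k},h^*(x))}{q_k(x_{S_k},h^*(x))}.$$
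Then $\mathrm{KL}(P_X\|Q_k)-\mathrm{KL}(P_X\|Q_{k+1})=\mathrm{KL}(p_k\|q_k)$. By the chain rule and Pinsker's inequality,
$$\mathrm{KL}(p_k\|q_k)\ge\tfrac12\big\|v_{k,1}-\mathbb E_{Q_k}[h^*\mid X_{S_k}]\big\|^2_{L^2(P_X)}.$$
These squared norms therefore sum to at most $2\,\mathrm{KL}(P_X\|Q_0)$. Output $\mathbb E_{Q_t}[h^*\mid X_{S_0}]$ with $t$ uniform on $\{1,\dots,K\}$. Since $Q_t$ depends only on $S_1,\dots,S_{t-1}$, replacing $S_0$ by $S_t$ leaves the expected error unchanged. $\square$

The proof of Theorem 3 uses two lemmas.

**Lemma 1.** Let $p(x,y)=P(x)(1+yv(x))/2$ and $q(x,y)=Q(x)(1+yg(x))/2$ be probability laws, with $y=\pm1$ and $|v|,|g|\le1$. Then $\|v-g\|^2_{L^2(P)}\le4H^2(p,q)$.

*Proof.* Fix $x$, and write $v(x)=\cos2\alpha$ and $g(x)=\cos2\beta$ with $\alpha,\beta\in[0,\pi/2]$. The vectors $\sqrt{p(x,\cdot)}$ and $\sqrt{q(x,\cdot)}$ equal $\sqrt{P(x)}(\cos\alpha,\sin\alpha)$ and $\sqrt{Q(x)}(\cos\beta,\sin\beta)$. Their squared distance is at least $P(x)\sin^2(\alpha-\beta)$. Also $|v(x)-g(x)|\le2|\sin(\alpha-\beta)|$. Sum over $x$. $\square$

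**Lemma 2.** Let $Q'$ be obtained from $Q$ by the update (1). For every state $R$ with $\mathrm{KL}(R\|Q)<\infty$,
$$\mathrm{KL}(R\|Q)-\mathrm{KL}(R\|Q')\ge\tfrac18H^2(\tilde p_k,Q^{S_k,\theta})-\tfrac52H^2(\tilde p_k,R^{S_k,\theta}).$$

*Proof.* Write $\tilde p=\tilde p_k$, $q=Q^{S_k,\theta}$, $\bar p=R^{S_k,\theta}$ and $\xi=H^2(\tilde p,\bar p)$. Put
$$\Delta=\sum\frac{(\tilde p-q)^2}{\tilde p+q}=\mathbb E_{\tilde p}\varphi-\mathbb E_q\varphi=\mathbb E_{\tilde p}\varphi^2+\mathbb E_q\varphi^2 .$$
Then $\Delta\ge H^2(\tilde p,q)$ and $|\varphi|,|\psi|\le1$. We have $\mathbb E_R\psi=\mathbb E_{\bar p}\varphi$ and $\mathbb E_Q\psi=\mathbb E_q\varphi$. Jensen's inequality gives $\mathbb E_Q\psi^2\le\mathbb E_q\varphi^2\le\Delta$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the decrease in divergence is
$$\tfrac12\mathbb E_R\psi-\log\mathbb E_Qe^{\psi/2}\ge\tfrac12(\mathbb E_{\bar p}\varphi-\mathbb E_q\varphi)-\tfrac14\Delta .$$
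With $\omega=\sqrt{\bar p}-\sqrt{\tilde p}$ we have $\bar p-\tilde p=2\omega\sqrt{\tilde p}+\omega^2$. By the Cauchy–Schwarz inequality,
$$|\mathbb E_{\bar p}\varphi-\mathbb E_{\tilde p}\varphi|\le2\sqrt{\Delta\xi}+\xi\le\Delta/4+5\xi .$$
The decrease is therefore at least $\frac12(\frac34\Delta-5\xi)-\frac14\Delta=\frac18\Delta-\frac52\xi$. $\square$

**Proof of Theorem 3**

It suffices to treat one arm. Put $\eta_k=H^2(p_k,\tilde p_k)$ and $\eta=\sum_{k=1}^K\eta_k$. Steps 1 and 2 hold for every realization of the data.

*Step 1: a good script at each level.* Let $\bar{\mathbf h}(x)$ and $\bar\theta_k$ be nearest points of $\mathcal Z$ to $\mathbf h^*(x)$ and $\theta_k$. Let $R$ be the law of $(X,\bar{\mathbf h}(X))$ under $P_X$. Then
$$\mathrm{KL}(R\|Q_0\otimes\mathrm{Unif}(\mathcal Z))\le D+r\log(3K).$$
Since $|\bar\theta_k^\top\bar{\mathbf h}-\theta_k^\top\mathbf h^*|\le2/K$, we have
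$$H^2(p_k,R^{S_k,\bar\theta_k})\le\|p_k-R^{S_k,\bar\theta_k}\|_1\le2/K.$$
The triangle inequality for $H$ gives $\sum_kH^2(\tilde p_k,R^{S_k,\bar\theta_k})\le2\eta+4$.

Fix $j$. Define $\sigma^*$ recursively by $\sigma^*_k=\bar\theta_k$ if $\Lambda_k(\sigma^*)>\varepsilon_j$, and $\sigma_k^*=\text{skip}$ otherwise. This is well defined because $\Lambda_k$ depends on a script only through its first $k-1$ entries. Let $u_j$ be the number of updates. At each update, the first Hellinger term in Lemma 2 is at least $\Lambda_k(\sigma^*)>\varepsilon_j$. Summing that lemma over the updates gives
$$u_j\le\frac{8B}{\varepsilon_j},\qquad B:=D+r\log(3K)+10+5\eta. \tag{7}$$

*Step 2: the weights compete with that script.* Let $L=\log(K|\mathcal Z|)\le2r\log(3K)$. Since $(1-1/K)^K\ge e^{-2}$, we have $\pi(\sigma^*)\ge e^{-2-u_jL}$.

Let $f_{k,j}$ be the probability under $w_{k,j}$ that $\Lambda_k(\sigma)>\varepsilon_j$. The total unnormalized weight starts at one and is multiplied by $1-f_{k,j}/2$ at step $k$. Its final value is at least $\pi(\sigma^*)2^{-u_j}$. Taking logarithms,
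$$\sum_{k=1}^Kf_{k,j}\le4+2u_j(L+1). \tag{8}$$

*Step 3: combining the levels.* Given $t$, the states drawn by the algorithm depend only on experiments $1,\dots,t-1$ and on independent randomness. By Assumption 2, their expected error on $(S_0,\theta_0)$ equals their expected error on $(S_t,\theta_t)$. We bound the latter.

For a state $Q$, the regression function of $Q^{S_t,\theta}$ is $\theta^\top\mathbb E_Q[Z\mid X_{S_t}]$. For each drawn state and each $\theta$, this function lies in the span of the output for mask $S_t$. By Lemma 1 and the triangle inequality for $H$, the error is at most
$$8\eta_t+8\min_j\Lambda_t(\sigma^{(j)}).$$

Next we claim that
$$\min_j\Lambda_t(\sigma^{(j)})\le\varepsilon_J+\sum_{j=1}^J2\varepsilon_j\mathbf 1\{\Lambda_t(\sigma^{(j)})>\varepsilon_j\}.$$
If the minimum exceeds $\varepsilon_J$, take the smallest $j$ for which it exceeds $\varepsilon_j$. The minimum is then at most $2\varepsilon_j$, and the $j$-th indicator equals one. This proves the claim.

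Now average over the draws and over $t$. Using (7), (8), $\varepsilon_J\le2/K$ and $\sum_j\varepsilon_j\le2$, the expected error of one arm is at most
$$\frac8K\Big(\mathbb E\eta+18+32J(L+1)\,\mathbb EB\Big)\le C_1\,r\log^2K\cdot\frac{D+r\log K+\mathbb E\eta}{K} \tag{9}$$
for a universal $C_1$. For $n=\infty$ we have $\eta=0$, and the proof is complete.

*Step 4: finite samples.* We use the progressive mixture estimator of Yang and Barron (1999). Take a $1/n$-net of the unit ball, contained in the ball, with at most $(3n)^r$ points. Shrink it by the factor $1-1/n$ to obtain a set $\Theta_n$. Put the uniform prior on $\mathcal P$ and independent uniform priors on $\Theta_n$ for the $K$ heads.

Read the records in order of experiment. Let $\hat p_{k,i}$ be the Bayes predictive law of record $i$ of experiment $k$, given $S_1,\dots,S_k$ and the earlier records. Set $\tilde p_k=n^{-1}\sum_i\hat p_{k,i}$. This uses only experiments $1,\dots,k$, as Step 3 requires.

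Condition on all masks and heads. For each $k$, some $\theta_k'\in\Theta_n$ is within $2/n$ of $\theta_k$. Under the true pair $(P_X,\mathbf h^*)$, its regression function $v_k'$ satisfies $|v_k'-v_k|\le2/n$ and $|v_k'|\le1-1/n$. Bounding the Kullback–Leibler divergence by the chi-squared divergence, the corresponding record law $p'_k$ satisfies
$$\mathrm{KL}(p_k\|p_k')\le\mathbb E\,\frac{(v_k-v_k')^2}{1-v_k'^2}\le\frac4n .$$

The mixture gives weight at least $|\mathcal P|^{-1}(3n)^{-rK}$ to this choice of parameters. The chain rule yields
$$\sum_{k=1}^K\sum_{i=1}^n\mathbb E\,\mathrm{KL}(p_k\|\hat p_{k,i})\le\log|\mathcal P|+K\big(r\log(3n)+4\big).$$
By $H^2\le\mathrm{KL}$ and convexity,
$$\frac{\mathbb E\eta}K\le\frac{\log|\mathcal P|}{nK}+\frac{r\log(3n)+4}{n}.$$
Substituting this into (9) and adding the two arms proves the theorem. $\square$
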